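# Location Problems, Covering Problems and Bounded Integer Gains: Exponential Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Cornuéjols and Thizy [2] found the exact worst case of the greedy location heuristic on 0-1 matrices with at most $d$ ones per column. Their bound on the relative error tends to $1/e$ as $d$ grows, and it implies the ratio $1+\frac12+\dots+\frac1d$ for greedy covering with unit weights. The argument rests on two facts: gains diminish, and they are integers no larger than $d$. The bounds $1/e$ and $1+\dots+\frac1d$ hold for every nondecreasing set function with these properties (Nemhauser, Wolsey and Fisher [11], Wolsey [15]).

Can any other method do better on this class? Nemhauser and Wolsey [10] showed that $1/e$ cannot be improved with polynomially many evaluations of a submodular function. Vondrák's symmetry gap method [14], which extends [5], gives exponential lower bounds for this problem and many others. These constructions leave the case of fixed $d$ open, because the number of distinct gains in them grows with the number of evaluations to be ruled out. The theorems of Feige [4] and Trevisan [13] do apply to fixed $d$, but they assume P $\ne$ NP. Their instances cannot give an oracle bound, since they can be reconstructed from polynomially many evaluations [1].

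In this paper we prove unconditional exponential bounds in the oracle model, with $d$ independent of the number $n$ of sites.

* For every large fixed $d$, it takes $2^{\Omega(n)}$ evaluations to guarantee a location error of $1/e-C(\ln d)^{-1/2}$, or a covering ratio of $\ln d-C(\ln d)^{2/3}$. Here $C$ is an absolute constant. Both greedy bounds are thus asymptotically best possible among subexponential algorithms (Section 3).
* For some $\delta>0$, it takes exponentially many independence tests to approximate the intersection of three matroids within $1-\delta$. A similar bound holds for location with $d=3$, whereas $d=2$ has an approximation scheme (Section 4).
* Every symmetry gap of a fixed instance is realized, to any prescribed accuracy, by integer submodular functions whose gains are bounded independently of $n$ (Section 5).

All three results come from one theorem, which rounds a smooth function to an integer set function with bounded gains and preserves the sign of its second differences (Section 2).

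The closest earlier oracle bounds with bounded gains concern packing. Doron-Arad, Kulik and Shachnai [3] proved a nearly optimal exponential bound for the *exact* intersection of three matroids. For large $k$, Theorem 11.1 of [16] shows that polynomially many tests cannot approximate the intersection of $k$ matroids within a ratio below $(\frac14-o(1))k$.

**The location and covering problems with bounded integer gains.**

Let $N$ be a set of $n$ sites. A *$d$-polymatroid* is a submodular function $f:2^N\to\mathbb Z$ with $f(\emptyset)=0$ whose *gains* $f(S+u)-f(S)$ lie in $\{0,1,\dots,d\}$. The two problems are

$$z=\max\{f(S):|S|\le K\}\qquad\text{(location)},\tag{1}$$

$$\min\{|S|:f(S)=f(N)\}\qquad\text{(covering)}.\tag{2}$$

The relative error of a solution $S$ of (1) is $(z-f(S))/z$. The 0-1 problems of [2] arise when $f(S)$ counts the rows covered by the columns in $S$. Our lower bounds are for general $d$-polymatroids, not for this special case. An algorithm learns about $f$ only by evaluating it. It may be randomized, and its other computations are free.

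**Note.** We use the following standard principle. Suppose that a random function agrees with a fixed function $f_0$ at each fixed set with probability at least $1-p$. Then an algorithm making $q$ evaluations has the same run on both with probability at least $1-qp$. To see this, fix its random choices and follow its run on $f_0$. We count the output as one more evaluation.

## 2. Bounded integer gains: rounding a smooth function

It is convenient to work with supermodular functions, such as the unsatisfied demand $f(N)-f(S)$. A smooth function of the fractions of sites chosen, scaled to have gains of order $d$, has second differences of order $d/n$. Rounding its values destroys their sign. We evaluate it instead on samples of bounded size, where rounding is harmless.

This alone would give inaccurate gains to sites that lie in atypical samples. We therefore keep the curvature only in a small window, and a global parameter moves the window. Lemma 1 handles the parameter and Lemma 2 constructs the window.

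A *square* consists of four sets $S,S+u,S+v,S+u+v$, with distinct $u,v\notin S$. A function $R$ is supermodular if and only if every square satisfies

$$R(S+u)+R(S+v)\le R(S)+R(S+u+v).\tag{3}$$

**Lemma 1** (Topkis [12]): *Let $\Psi(S',k)$ be defined for $S'$ in a square and $k$ in a finite box of $\mathbb Z^r$. Suppose that its mixed second differences in any two distinct coordinates among $u,v,k_1,\dots,k_r$ are nonnegative. Then $R(S')=\max_k\Psi(S',k)$ satisfies (3).*

**Proof:** Summing mixed differences shows that $\Psi$ is supermodular on the product lattice. If $k,k'$ are maximizers for $S+u,S+v$, then
$$\Psi(S+u,k)+\Psi(S+v,k')\le\Psi(S,k\wedge k')+\Psi(S+u+v,k\vee k').\qquad\blacksquare$$

In particular, if $R_0$ and $R_1$ satisfy (3) on a square and $R_1-R_0$ is nondecreasing there, then $\max\{R_0,R_1\}$ satisfies (3).

Inequalities between matrices and numbers are entrywise, and $J$ is the $r\times r$ matrix of ones. In this section the implied constants depend only on $r$. For $0<\varepsilon\le\frac12$ put

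$$\gamma=\frac{\varepsilon}{2r},\qquad \kappa=\frac{\varepsilon\gamma}{8},\qquad V=I-\gamma J,\qquad Q=\frac\varepsilon4\Big(I+\frac{3\gamma}{2(1-\gamma r)}J\Big).$$

Then $0<Q\le\varepsilon/2$, the eigenvalues of $Q$ are at least $\varepsilon/4$, and $QV=\frac\varepsilon4(I+\frac\gamma2J)$. For every symmetric matrix $A$ with $\varepsilon\le A\le1$ we obtain

$$AV\ge\kappa,\qquad QV\ge\kappa,\qquad (VQV)_{il}\le-\kappa\quad(i\ne l).\tag{4}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\rho\ge e$ let $\chi(t)=\chi_0(\ln|t|/\ln\rho)$, $t\in\mathbb R^r$. This function is $1$ for $|t|\le1$ and $0$ for $|t|\ge\rho$, and

$$|t|\,|\nabla\chi|+|t|^2|\nabla^2\chi|=O(1/\ln\rho).\tag{5}$$

Such slowly varying cutoffs are classical in analysis. One is used in [14] to smooth a multilinear extension.

**Lemma 2:** *There are $\rho=\exp O(\varepsilon^{-2})$ and smooth functions $H_A:\mathbb R^r\to\mathbb R$, depending affinely on $A$, such that for all symmetric $A$ with $\varepsilon\le A\le1$:*

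*(a) $H_A(t)=\frac12t^T(A-Q)t$ for $|t|\le1$;*

*(b) $\nabla^2H_A\ge0$ and $(A-\nabla^2H_A)V\ge\kappa/2$ everywhere;*

*(c) $\nabla H_A$, its derivatives in the entries of $A$, and the vectors $t_l\,\partial_l\nabla H_A$ are $O(\rho)$ everywhere.*

**Proof:** Choose a smooth nondecreasing $\psi$ with $\psi(a)=a$ on $[-1,1]$ and $\psi'=0$ outside $[-2,2]$. Choose a smooth convex $\tilde\psi$ with $\tilde\psi(a)=a^2/2$ on $[-2,2]$ and $\tilde\psi''=0$ outside $[-3,3]$. Let

$$U(t)=\sum_{i<l}\psi(t_i)\psi(t_l)+\big(1+r\max|\psi|\max|\psi''|\big)\sum_i\tilde\psi(t_i).$$

The gradient and Hessian of $U$ are bounded, $\nabla^2U\ge0$, and $\partial_l\nabla U=0$ when $|t_l|>3$. On the unit ball $U=\frac12t^TBt$ for a constant matrix $B\ge1$. Set

$$H_A(t)=\tfrac12\chi(t)\,t^T(A-Q-\kappa'B)t+\kappa'\rho^2U(t/\rho),$$

where $\kappa'$ is a small constant multiple of $\kappa$, so that $A-Q-\kappa'B\ge0$. Statements (a) and (c) follow from the definition and (5). Also by (5),

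$$\nabla^2H_A=\chi\,(A-Q-\kappa'B)+\kappa'(\nabla^2U)(t/\rho)+E,$$

where $E=O(1/\ln\rho)$ and $E=0$ for $|t|\ge\rho$. Take $\ln\rho=O(1/\kappa')$ large enough that the entries of $E$ have absolute value at most $\kappa'$. For $|t|\le\rho$ the middle term is at least $\kappa'$, so $\nabla^2H_A\ge0$ everywhere. Finally,

$$(A-\nabla^2H_A)V=\chi\,QV+(1-\chi)AV+O(\kappa')\ge\kappa/2$$

by (4), if $\kappa'/\kappa$ is small enough. $\blacksquare$

Now let $N$ be partitioned into classes $N_1,\dots,N_r$ with $|N_i|=L_im$, where the $L_i$ and $m$ are positive integers. Put $x_i(S)=|S\cap N_i|/m$.

Let $M\ge\max\{e^{1/\varepsilon^2},L_1,\dots,L_r\}$. Consider a smooth function $P(x)$, a smooth weight $\omega(x)>0$, and smooth scales $s_i(x_i)$. Assume that on the box $\prod_i[-1/M,L_i+1/M]$,

$$\varepsilon\le A_{il}(x):=\frac{s_i(x_i)\,s_l(x_l)\,\partial_i\partial_lP(x)}{\omega(x)}\le1\qquad\text{for all }i,l,\tag{6}$$

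$$s_i\ge1/M,\qquad |s_i^{(k)}|\le M,\qquad |\partial^\alpha P|\le M\omega,\qquad|\partial^\alpha\omega|\le M\omega\qquad(0\le k,|\alpha|\le5).\tag{7}$$

The function $P$ need not be convex.

**Theorem 1:** *There is a constant $C_1=C_1(r)\ge3$ with the following property. Assume (6) and (7), let $W>0$, and let $m$ be large enough in terms of $M$ and $r$. Then there is $R:2^N\to\mathbb Z$ such that, whenever $x=x(S)$ satisfies $W\omega(x)\ge M^{C_1}$,*

$$|R(S)-WmP(x)|\le Wm\,\omega(x)/M,\tag{8}$$

$$|R(S+u)-R(S)-W\partial_iP(x)|\le W\omega(x)/M\qquad(u\in N_i\setminus S),\tag{9}$$

*and (3) holds for all distinct $u,v\notin S$.*

**Proof:** Write $O^*(a)$ for a quantity of absolute value at most $M^{O(1)}a$. The numbers $\rho$ and $1/\kappa$ are $O^*(1)$. Let $w=M^{-C'}$, where $C'$ is a large constant. None of the implied exponents below depends on $C'$, so every term $O^*(w)$ can be made smaller than any required fixed power of $1/M$.

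*Step 1: a moving window.* Introduce the coordinates $\theta_i(x)=\int_0^{x_i}da/s_i(a)$, and let $c=c(\theta)$ be the inverse map. For $y\in\prod_i[0,L_i]$ define

$$t_i=\frac{y_i-c_i}{s_i(c_i)},\qquad h(t,c)=w^2H_{A(c)}(t/w)+\frac w2\Big(\sum_it_i\Big)^2,$$

$$\Phi(y,\theta)=P(c)+\nabla P(c)\cdot(y-c)+\omega(c)\,h(t,c).$$

We have $t=O^*(1)$. By Lemma 2(c), the quantities $\nabla_th$, $\partial_{c_l}\nabla_th$ and $t_l\,\partial_{t_l}\nabla_th$ are $O^*(w)$. With $\omega$, $s_i$ and $A$ evaluated at $c$, Lemma 2(b) now gives

$$\frac{\partial\Phi}{\partial y_i}=\partial_iP(c)+\frac{\omega}{s_i}\frac{\partial h}{\partial t_i}=\partial_iP(c)+O^*(\omega w),\qquad \frac{\partial^2\Phi}{\partial y_i\partial y_l}\ge\frac{\omega w}{M^2}.\tag{10}$$

Since $\partial c_l/\partial\theta_l=s_l$ and $\partial t_l/\partial\theta_l=-1-s_l't_l$, we also have

$$\frac{\partial^2\Phi}{\partial y_i\partial\theta_l}=\frac{\omega}{s_i}\Big[\big(A-\nabla^2H_A(t/w)\big)_{il}+O^*(w)\Big].$$

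Let $D_l$ denote differentiation in $\theta$ along the $l$-th column of $V$. By Lemma 2(b),

$$D_l\frac{\partial\Phi}{\partial y_i}\ge\frac{\omega\kappa}{4M}.\tag{11}$$

Relations (10) and (11) hold for all $y$, however far from $c$.

Next fix $x\in\prod_i[0,L_i]$, take $y=x$, and let $\theta=\theta(x)+\tau$ with $|\tau|\le w/2$. Then $c$ lies in the box of (6), $\omega(c)=(1+O^*(w))\omega(x)$, and $t=-\tau+O^*(|\tau|^2)$. Hence $|t|\le w$, and Lemma 2(a) gives $h=\frac12t^T(A-Q+wJ)t$. Taylor's formula for $P$ at $c$ yields

$$\Phi(x,\theta)=P(x)-\tfrac12\omega(x)\,\tau^T(Q-wJ)\tau+O^*(\omega(x)|\tau|^3).\tag{12}$$

On this ball the third derivatives of $\Phi$ in $\theta$ are $O^*(\omega(x))$, by (7) and the quadratic formula for $h$. Its Hessian in $\theta$ is therefore $-\omega(x)(Q+O^*(w))$. By (4),

$$D_iD_l\Phi(x,\theta)\ge\omega(x)\kappa/2\qquad(i\ne l,\ |\tau|\le w/2).\tag{13}$$

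*Step 2: samples.* Let $\Delta$ be the least even integer with $\Delta\ge w^{-10}$. By Friedman's theorem [6], for all large $m$ there is a $\Delta$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt\Delta$. Distribute the sites so that each vertex holds $L_i$ sites of $N_i$.

The *sample* of a vertex $p$ consists of the sites held by its neighbors. Each site lies in $\Delta$ samples. Let $y^p_i(S)$ be the number of sites of $S\cap N_i$ in the sample of $p$, divided by $\Delta$. The eigenvalue bound gives, for every $S$,

$$\frac1m\sum_p|y^p(S)-x(S)|^2\le9rM^2/\Delta.\tag{14}$$

For $\theta$ in the lattice $\Lambda=\{w^2Vk:k\in\mathbb Z^r\}$ define

$$\Psi(S,\theta)=\sum_p\big\lfloor W\Phi(y^p(S),\theta)\big\rfloor,$$

$$R(S)=\max\{\Psi(S,\theta):\theta\in\Lambda,\ |\theta-\theta(x(S))|\le w/2\}.$$

Choose $C_1$ so that $M^{C_1}\ge\Delta^3$. Fix $S$ as in the theorem and write $\omega=\omega(x(S))$. Let $S'$ be obtained from $S$ by adding at most two sites, and let $x'=x(S')$. For large $m$ we have $|\theta(x')-\theta(x)|\le w^2$. By (10) and (14), every $\theta$ allowed in the maximum for $S'$ satisfies

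$$\Psi(S',\theta)=Wm\big[\Phi(x',\theta)+O^*(\omega w^5)\big].\tag{15}$$

*Step 3: the maximum is attained well inside the ball.* Some point of $\Lambda$ is within $O(w^2)$ of $\theta(x')$. Compare a maximizer with this point, using (12), (15) and the least eigenvalue of $Q$. It follows that every maximizer is within $O^*(w^2)$ of $\theta(x')$, and that (8) holds.

The difference $R(S+u)-R(S)$ lies between the values of $\Psi(S+u,\theta)-\Psi(S,\theta)$ at a maximizer for $S$ and at a maximizer for $S+u$. Adding $u\in N_i$ raises $y_i^p$ by $1/\Delta$ in exactly $\Delta$ samples. By (10), both values equal $W\partial_iP(x)+O^*(W\omega w)+O(\Delta)$. This proves (9).

*Step 4: supermodularity.* Choose a maximizer for each set of a square based at $S$. Take the smallest box, in the coordinates $k$, that contains these four points. All its points are within $O^*(w^2)$ of $\theta(x)$, so they are allowed for all four sets. We check the three kinds of mixed differences in Lemma 1. Rounding changes a mixed difference by at most $2$ per sample.

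* *Two sites.* A sample containing both contributes at least $W\omega w/(2M^2\Delta^2)-2>0$, by (10). Other samples contribute zero.
* *A site and a coordinate of $k$.* A sample containing the site contributes at least $W\omega\kappa w^2/(8M\Delta)-2>0$, by (11). Other samples contribute zero.
* *Two coordinates of $k$.* By (13) and (15), the whole difference is at least $Wm\,\omega\,[\kappa w^4/2-O^*(w^5)]>0$.

Lemma 1 gives (3). $\blacksquare$

## 3. A lower bound for location and covering

We now hide a cover of $K$ sites inside a function that appears to depend only on the number of sites chosen. The estimate (9) on each individual gain is what allows the two functions to be joined.

**Theorem 2:** *There is an absolute constant $C_2$ with the following property. Let $0<\varepsilon\le\frac1{10}$, $T\ge3$, $L=\lceil240T/\varepsilon\rceil$, and*

$$\ln d\ge T+C_2(\varepsilon^{-2}+\ln T).\tag{16}$$

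*Let $K$ be sufficiently large and $n=(L+1)K$. Then there are $d$-polymatroids $f_0$ and $f_O$, one for each $K$-subset $O\subseteq N$, with the same total value $z=f_0(N)=f_O(N)\ge e^TK$, such that:*

*(a) $f_O(O)=z$;*

*(b) $\dfrac{z-f_0(S)}{z}\ge(1-\varepsilon)e^{-(1+6\varepsilon)|S|/K}-e^{-T}$ for every $S$;*

*(c) for each fixed $S$ and uniformly random $O$, $\Pr[f_O(S)\ne f_0(S)]\le e^{-\varepsilon^2K/7200}$.*

**Proof:** *Step 1: a function for which $O$ is a cover.* Put

$$a=\frac{|S\cap O|}{K},\qquad b=\frac{|S\setminus O|}{K},\qquad\mu=1+6\varepsilon,\qquad\lambda=\mu-\frac{\varepsilon^2}{20T},$$

$$s(a)=\frac{1-\varepsilon}2\Big(1-\varepsilon-a+\sqrt{(1-\varepsilon-a)^2+(\varepsilon/T)^2}\Big),\qquad\varphi(a)=\int_0^a\frac{da'}{s(a')}.$$

We have $-(1-\varepsilon)\le s'\le0$ and $s(0)\le1$. Moreover $s\ge1-3\varepsilon$ on $[0,\varepsilon]$, and $s\le\varepsilon/(2T)$ on $[1-\varepsilon,1]$. Therefore

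$$\varphi'\ge1\ \text{on }[0,1],\qquad\varphi'\le1+5\varepsilon\ \text{on }[0,\varepsilon],\qquad\varphi(1)\ge2T.\tag{17}$$

Apply Theorem 1 to the classes $O$ and $N\setminus O$, with

$$m=K,\qquad P=\omega=e^{-\varphi(a)-\lambda b},\qquad s_1=s,\qquad s_2=1/\lambda.$$

The matrix in (6) is $\begin{pmatrix}1+s'&1\\1&1\end{pmatrix}$, so (6) holds. On $[-1,2]$, the functions $s$, $1/s$ and their first five derivatives are bounded by $(T/\varepsilon)^{O(1)}$. Hence (7) holds with $M=(T/\varepsilon)^{C}e^{1/\varepsilon^2}$ for a large absolute constant $C$. We may assume $M\ge1000T/\varepsilon^2$.

Take $W=M^{C_1}e^{T+2}$. Condition (16), with $C_2$ large, gives $2W\le d$. We obtain an integer function $R_1$ satisfying (3), (8) and (9) on the family

$$\mathcal D=\{S:\varphi(a)+\lambda b\le T+2\}.$$

By (9) and (17), $R_1$ is decreasing there. On $\mathcal D$ we have $a+b\le T+2\le2T$.

*Step 2: a function of the cardinality.* Let $P_0=e^{\varepsilon^2/4-\mu|S|/K}$, and define

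$$R_0(S)=\big\lfloor WKe^{\varepsilon^2/4}\big\rfloor-\sum_{0\le j<|S|}\big\lfloor W\mu e^{\varepsilon^2/4-\mu j/K}\big\rfloor,\qquad R_*=\lfloor WKe^{-T}\rfloor.$$

The function $R_0$ is nonincreasing and supermodular. For $\mu|S|/K\le T+3$ it differs from $WKP_0$ by $O(TK+W)$. For large $K$ this is a relative error of at most $1/M$. By monotonicity, $R_0(S)\le R_*$ whenever $\mu|S|/K\ge T+1$.

Suppose that $S\in\mathcal D$ and $a\le\varepsilon$. By (17),

$$\ln\frac{P_0}{P}=\frac{\varepsilon^2}4-(\mu a-\varphi(a))-\frac{\varepsilon^2b}{20T},\qquad\varepsilon a\le\mu a-\varphi(a)\le6\varepsilon a.\tag{18}$$

In particular $\mu|S|/K\le T+3$. The logarithm in (18) is at least $\varepsilon^2/20$ when $a\le\varepsilon/60$, and at most $-\varepsilon^2/4$ when $a\ge\varepsilon/2$. Thus, on $\mathcal D$,

$$R_0>R_1\ \text{ if }a\le\varepsilon/60,\qquad R_0<R_1\ \text{ if }\varepsilon/2\le a\le\varepsilon.\tag{19}$$

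*Step 3: joining the two functions.* Define

$$R_O(S)=\begin{cases}\max\{R_0(S),R_1(S),R_*\}&S\in\mathcal D,\ a\le\varepsilon,\\ \max\{R_1(S),R_*\}&S\in\mathcal D,\ a>\varepsilon,\\ R_*&S\notin\mathcal D.\end{cases}$$

By (8) and (18), $R_O=R_*$ whenever $\varphi(a)+\lambda b\ge T+1$. By (19), the first two formulas agree for $\varepsilon/2\le a\le\varepsilon$. For large $K$, therefore, $R_O$ is constant on every square not contained in $\mathcal D$. On any other square, either the second formula is valid at all four sets, or all four have $a\le\varepsilon$. It follows that $R_O$ is nonincreasing.

By Lemma 1, taking the maximum of a nonincreasing function with a constant preserves (3). It remains to check (3) for $\max\{R_0,R_1\}$ on a square in $\mathcal D$ with $a\le\varepsilon$. This is clear if $R_0\le R_1$ at all four sets. Otherwise, for large $K$, we have $P_0\ge(1-3/M)P$ on the whole square. Along each of its edges, $R_0$ then decreases by

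$$\lfloor W\mu P_0\rfloor\ge WP(\mu-6/M).$$

By (9) and (17), $R_1$ decreases by at most $WP(\lambda+1/M)$, which is smaller. So $R_1-R_0$ is nondecreasing on the square, and Lemma 1 applies.

*Step 4: the three properties.* Set

$$f_O=R_0(\emptyset)-R_O,\qquad f_0=R_0(\emptyset)-\max\{R_0,R_*\},\qquad z=R_0(\emptyset)-R_*.$$

Both functions are integer, nondecreasing and submodular, and $z\ge WK/2\ge e^TK$. By (19), both vanish at $\emptyset$ and are at most $2W\le d$ on singletons. Hence they are $d$-polymatroids.

Since $\varphi(1)>T+2$, we have $O\notin\mathcal D$, which gives (a). Statement (b) follows from the estimate of $R_0$ in Step 2 when $\mu|S|/K\le T$, and it is trivial otherwise.

For (c), if $|S|>2TK$ then both functions equal $z$. If $a\le\varepsilon/60$ and $S\in\mathcal D$, they agree by (19). If $a\le\varepsilon/60$ and $S\notin\mathcal D$, then $\mu(a+b)\ge\varphi(a)+\lambda b>T+2$, and again both equal $z$. Finally, when $|S|\le2TK$ the expectation of $a$ is at most $\varepsilon/120$. Hoeffding's inequality for sampling without replacement gives $\Pr[a>\varepsilon/60]\le e^{-2K(\varepsilon/120)^2}$. $\blacksquare$

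**Corollary 1:** *There is an absolute constant $C$ with the following property. For every sufficiently large $d$ there is $c>0$ such that, for all large $n$, no algorithm making at most $e^{cn}$ evaluations achieves either of the following with probability at least $\frac12$ on every $d$-polymatroid with $n$ sites:*

*(i) a solution of (1) with relative error at most $\dfrac1e-\dfrac{C}{\sqrt{\ln d}}$;*

*(ii) a solution of (2) within a factor $\ln d-C(\ln d)^{2/3}$ of the optimum.*

**Proof:** Adding at most $L$ sites of zero gain extends Theorem 2 to all large $n$. For small $c$, part (c) and the Note of Section 1 show that the output $S$ on a random $f_O$ satisfies $f_O(S)=f_0(S)$ with probability $1-o(1)$.

For (i), take $T=\frac12\ln d$ and $\varepsilon=2\sqrt{C_2/\ln d}$. Then (16) holds for large $d$. By (a) and (b), the relative error is at least $1/e-O(\varepsilon)$.

For (ii), take $\varepsilon=(\ln d)^{-1/3}$ and $T=\ln d-2C_2(\ln d)^{2/3}$. The optimum is at most $K$. By (b), $f_0(S)=z$ requires

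$$\frac{|S|}K\ge\frac{T+\ln(1-\varepsilon)}{1+6\varepsilon}=\ln d-O\big((\ln d)^{2/3}\big).\qquad\blacksquare$$

The greedy heuristic attains error $1/e$ and ratio $1+\ln d$ with $O(n^2)$ evaluations, so both leading terms are exact. We do not claim that the second terms are. Against polynomial time, and assuming P $\ne$ NP, the covering bound of [13] has the smaller second term $O(\ln\ln d)$.

## 4. Gains at most three, and the intersection of three matroids

**Corollary 2:** *There are absolute constants $\delta,c>0$ such that, on ground sets of large size $n'$, no algorithm making at most $e^{cn'}$ oracle calls guarantees a $(1-\delta)$-approximation with probability at least $\frac12$ for either of the following:*

*(i) the largest common independent set of three matroids given by independence oracles, even if two of them are known partition matroids;*

*(ii) the location problem (1) for $3$-polymatroids.*

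**Proof:** Use Theorem 2 with $\varepsilon=\frac1{10}$, $T=10$ and a fixed $d$ satisfying (16). If $|S|<2K$, then (b) gives $z-f_0(S)\ge z/30\ge2K$. Hence

$$\max_S\,(f_0(S)-|S|)\le z-2K,\qquad\max_S\,(f_O(S)-|S|)\ge z-K.\tag{20}$$

A $d$-polymatroid $f$ defines a matroid on $N\times[d]$, in which $X$ is independent when $|X\cap(S\times[d])|\le f(S)$ for all $S$. The set $S\times[d]$ has rank $f(S)$ (Helgason [8]). An independence test is a submodular minimization, and so needs polynomially many evaluations of $f$ [7].

For each $u\in N$, add to the ground set the edges $e_{u,0},\dots,e_{u,2d}$ of a separate path, whose vertices are alternately red and blue. Define three matroids:

* the first requires independence on $N\times[d]$, and allows at most one edge at each red vertex;
* the second allows at most one edge at each blue vertex;
* the third allows at most one of $(u,j)$ and $e_{u,2j}$, for each $u\in N$ and $j\in[d]$.

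A common independent set contains $d+1$ edges of the path of $u$ only if it contains all the even edges. In that case it contains no element $(u,j)$. The $d$ odd edges exclude no element $(u,j)$. The optimum is therefore

$$n(d+1)+\max_S\,(f(S)-|S|).$$

Put $K'=n(d+1)+z-K$. By (20), the optimum is at least $K'$ for $f_O$ and at most $K'-K$ for $f_0$. The ground set has $(3d+1)(L+1)K$ elements, and other sizes are reached by adding loops. Simulate the algorithm, together with a test of its output, by evaluations of $f$. Theorem 2(c) then gives (i).

For (ii), the sum of the three rank functions is a $3$-polymatroid. For $f_O$, some set of size $K'$ has value $3K'$. Any set $X$ of value $3|X|-j$ becomes a common independent set after at most $j$ deletions. So for $f_0$, every set of size at most $K'$ has value at most $3K'-K$. A rank is computed from linearly many independence tests, and the same simulation applies. $\blacksquare$

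**Note.** The value $3$ cannot be lowered. Two-matroid intersection is solvable in polynomial time. For a $2$-polymatroid, let $\nu$ be the largest size of a set $S$ with $f(S)=2|S|$. The optimum of (1) is $\min\{2K,K+\nu,f(N)\}$. The matroid matching scheme of Lee, Sviridenko and Vondrák [9] finds such a set of size at least $(1-\delta)\nu$, for any fixed $\delta>0$. Truncating it or extending it greedily gives a $(1-\delta)$-approximation for (1).

## 5. General symmetry gaps

Let $g:2^{[r]}\to\mathbb R_+$ be submodular and invariant under a permutation group $G$, and let $F$ be its multilinear extension. Let $\pi$ be the projection of $\mathbb R^r$ that averages coordinates over each orbit, and write $x^\perp=x-\pi x$. Call $x$ *symmetric* if $x^\perp=0$.

As in [14], take $N=[m]\times[r]$. Each $\sigma\in G^m$ defines classes $N_i^\sigma=\{(p,\sigma_p(i)):p\in[m]\}$ and fractions $x_i^\sigma(S)=|S\cap N_i^\sigma|/m$. The vector $\bar x(S)=\pi x^\sigma(S)$ does not depend on $\sigma$.

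**Theorem 3:** *For every such $g,G$ and every $\varepsilon>0$ there are $d,W,c>0$ with the following property. For all large $m$ there are nonnegative integer submodular functions $f_0$ and $f_\sigma$ $(\sigma\in G^m)$, with gains in $[-d,d]$ and nondecreasing if $g$ is, such that for every $S$*

$$\Big|\frac{f_\sigma(S)}{Wm}-F(x^\sigma(S))\Big|\le\varepsilon,\qquad\Big|\frac{f_0(S)}{Wm}-F(\bar x(S))\Big|\le\varepsilon,$$

*and $\Pr[f_\sigma(S)\ne f_0(S)]\le e^{-cm}$ for uniformly random $\sigma$.*

**Proof:** The implied constants depend only on $g$ and $r$. Let $\eta>0$ be small in terms of $\varepsilon$.

*Step 1: smoothing and rounding.* The smoothing follows [14]. The gradient of $F$ at a symmetric point is symmetric. Hence $F-F\circ\pi$ and its gradient vanish at such points. Put

$$P_0(x)=-F(\pi x)+\eta\Big(\sum_i x_i\Big)^2,$$

$$P_1(x)=-F(x)+\chi(x^\perp/\delta)\big(F(x)-F(\pi x)\big)+\eta\Big(\sum_i x_i\Big)^2.$$

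By (5), on the unit cube

$$\nabla^2P_1=-(1-\chi)\nabla^2F-\chi\nabla^2(F\circ\pi)+2\eta J+O(1/\ln\rho).$$

The Hessians of $F$ and $F\circ\pi$ are entrywise nonpositive there. Choose $\rho$ large, and then $\delta=\eta/\rho$. Both $\nabla^2P_0$ and $\nabla^2P_1$ are then at least $\eta$ in a neighborhood of the cube. The values and gradients of $P_0,P_1$ are within $O(\eta)$ of those of $-F\circ\pi,-F$. Moreover $P_0=P_1$ when $|x^\perp|\le\delta$.

Apply Theorem 1 with $s_i=1$, constant $\omega$ and large $M$. For any $\xi>0$ and all large $W$, it gives integer supermodular functions $R_0$ and $R_\sigma$ that represent $P_0(\bar x(S))$ and $P_1(x^\sigma(S))$, with errors at most $\xi Wm$ in (8) and $\xi W$ in (9). Since $P_0$ depends only on $\pi x$, we construct $R_0$ from one fixed partition. It is then independent of $\sigma$.

*Step 2: a switch.* Let $\nu(\theta)$ be the sum of $|\theta_i-\theta_l|$ over the pairs $i<l$ lying in a common orbit. This function is submodular, and $|\theta^\perp|\le\nu(\theta)\le r^2|\theta^\perp|$. With $\beta=\delta/(4r^2)$, put

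$$\Theta(x,\theta)=\theta^T(I+J)x-\tfrac12\theta^T\big(I-\tfrac1{2r}J\big)\theta-\beta\nu(\theta).$$

Then

$$\Theta(x,\theta)=\Theta(\pi x,\pi\theta)+\theta^\perp\cdot x^\perp-\tfrac12|\theta^\perp|^2-\beta\nu(\theta).\tag{21}$$

Let $\Theta_0(x)$ be the maximum of $\Theta(x,\theta)$ over symmetric real $\theta$. On the grid $q^{-1}\mathbb Z^r$, (21) has three consequences.

* Some symmetric grid point has value at least $\Theta_0-O(q^{-2})$.
* If $|x^\perp|\le\beta/2$, every nonsymmetric grid point has value at most $\Theta_0-\beta/(2q)$.
* If $|x^\perp|\ge\delta/2$, some grid point has value at least $\Theta_0+\delta^2/32-O(1/q)$. To find it, take $\theta^\perp$ of length $\delta/4$ along $x^\perp$, and round.

Fix $q$ so large that the best symmetric and the best nonsymmetric grid values differ by at least $q^{-2}$ in each of the last two cases. Take $\xi$ to be a sufficiently small multiple of $\eta/q^2$. Take $W$ large, with $\eta W/q$ an integer.

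*Step 3: joining the two functions.* Write $x=x^\sigma(S)$, and let $Y(S,\theta)=\lfloor\eta Wm\,\Theta(x,\theta)\rfloor$ on the grid. By the choice of $W$, this is modular in $S$. Define

$$\hat R_\sigma(S)=\max_\theta\Psi(S,\theta),\qquad\Psi(S,\theta)=Y(S,\theta)+\begin{cases}R_0(S)&\theta\text{ symmetric and }|x^\perp|\le\delta,\\R_\sigma(S)&\text{otherwise.}\end{cases}$$

When $|x^\perp|\le\delta$ we have $|R_0-R_\sigma|\le2\xi Wm$. Since $\Theta\le O(|\theta|)-|\theta|^2/4$, all maximizers have norm $O(1)$.

On a square with $|x^\perp|\le\delta$ throughout, the three kinds of mixed differences of $\Psi$ are at least

$$0,\qquad \frac{\eta W}q-2\xi W,\qquad\frac{\eta Wm}{2rq^2}-8\xi Wm-2.$$

These are nonnegative, so Lemma 1 applies. On any other square, for large $m$, we have $|x^\perp|\ge\delta/2$ throughout. Step 2 then gives $\hat R_\sigma=R_\sigma+\max_\theta Y$, and Lemma 1 applies again. Thus $\hat R_\sigma$ is supermodular.

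When $|x^\perp|\le\beta/2$, Step 2 shows that $\hat R_\sigma(S)$ equals

$$\hat R_0(S)=R_0(S)+\max_{\theta\text{ symmetric}}Y(S,\theta).$$

By (21), this function does not depend on $\sigma$. It is supermodular by Lemma 1, with one coordinate per orbit.

At every maximizer, $Y$ has values $O(\eta Wm)$ and gains $O(\eta W)$. Set

$$f_\sigma(S)=\lceil C\eta W\rceil(m+|S|)-\hat R_\sigma(S),\qquad f_0(S)=\lceil C\eta W\rceil(m+|S|)-\hat R_0(S).$$

For a large constant $C$ these functions are nonnegative, and they are nondecreasing if $g$ is. Their gains are $O(W)$, and the errors in the statement are $O(\eta)$.

Finally, each $x_i^\sigma(S)$ is an average of $m$ independent 0-1 variables and has expectation $\bar x_i(S)$. Hoeffding's inequality gives $\Pr[|x^\perp|>\beta/2]\le2re^{-\beta^2m/(2r)}$. $\blacksquare$

Suppose that the feasible sets are those with $\bar x(S)$ in a given set $\mathcal P$, as they are for the strongly symmetric instances of [14]. In units of $Wm$, the optimum of $f_\sigma$ is at least

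$$\max\{F(x):x\in\{0,1\}^r,\ \pi x\in\mathcal P\}-\varepsilon.$$

With probability $1-o(1)$, an algorithm making $2^{o(m)}$ evaluations obtains at most

$$\sup\{F(x):x\in[0,1]^r,\ x=\pi x\in\mathcal P\}+\varepsilon.$$

The lower bound given by a fixed symmetric instance therefore holds with bounded integer gains. For example, the cut function of a single edge has maximum $1$ and symmetric maximum $\frac12$. This strengthens a theorem of Feige, Mirrokni and Vondrák [5].

**Corollary 3:** *For every $\varepsilon>0$ there is $d$ such that $2^{\Omega(n)}$ evaluations are needed to approximate, within $\frac12+\varepsilon$, the unconstrained maximum of a nonnegative integer submodular function with gains in $[-d,d]$.*

## REFERENCES

1. D. Chakrabarty and Z. Huang, "Recognizing Coverage Functions", SIAM J. Discrete Math. 29 (2015).
2. G. Cornuéjols and J.-M. Thizy, "Location Problems, Set Covering Problems and the Greedy Algorithm", Carnegie-Mellon University Working Paper 25-80-81.
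3. I. Doron-Arad, A. Kulik and H. Shachnai, "You (Almost) Can't Beat Brute Force for 3-Matroid Intersection", arXiv:2412.02217.
4. U. Feige, "A Threshold of ln n for Approximating Set Cover", J. ACM 45 (1998), 634-652.
5. U. Feige, V. Mirrokni and J. Vondrák, "Maximizing Non-monotone Submodular Functions", SIAM J. Comput. 40 (2011), 1133-1153.
6. J. Friedman, "A Proof of Alon's Second Eigenvalue Conjecture and Related Problems", Mem. Amer. Math. Soc. 195 (2008).
7. M. Grötschel, L. Lovász and A. Schrijver, "The Ellipsoid Method and its Consequences in Combinatorial Optimization", Combinatorica 1 (1981), 169-197.
8. T. Helgason, "Aspects of the Theory of Hypermatroids", Hypergraph Seminar, Lecture Notes in Math. 411 (1974).
9. J. Lee, M. Sviridenko and J. Vondrák, "Matroid Matching: The Power of Local Search", SIAM J. Comput. 42 (2013), 357-379.
10. G.L. Nemhauser and L.A. Wolsey, "Best Algorithms for Approximating the Maximum of a Submodular Set Function", Math. Oper. Res. 3 (1978), 177-188.
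11. G.L. Nemhauser, L.A. Wolsey and M.L. Fisher, "An Analysis of Approximations for Maximizing Submodular Set Functions I", Math. Programming 14 (1978), 265-294.
12. D.M. Topkis, "Minimizing a Submodular Function on a Lattice", Oper. Res. 26 (1978), 305-321.
13. L. Trevisan, "Non-approximability Results for Optimization Problems on Bounded Degree Instances", Proc. 33rd STOC (2001), 453-461.
14. J. Vondrák, "Symmetry and Approximability of Submodular Maximization Problems", SIAM J. Comput. 42 (2013), 265-304.
15. L.A. Wolsey, "An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem", Combinatorica 2 (1982), 385-393.
16. "Settling the Approximability of k-Set Packing, k-Dimensional Matching, and k-Matroid Intersection", arXiv:2612.07662 (2026).
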